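\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cmax}{c_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\Large Additive Bounds on Envy-Free Makespan Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study envy-free mechanisms, with payments, for scheduling indivisible jobs on $m$ unrelated machines. Envy-freeness is known to cost nothing in makespan when jobs are divisible, and a worst-case factor of $\Omega(\log m/\log\log m)$ when they are not. We bound the loss additively, in terms of the cost of a single job. If all costs are finite and at most $\cmax$, then an envy-free allocation with makespan at most $T^*+80\,\cmax$ exists and can be found in polynomial time, where $T^*$ is the minimum makespan for divisible jobs. The error is independent of the numbers of machines and jobs, and it is optimal up to the constant. If infinite costs are allowed and $\cmax$ is the largest finite cost, we prove that there is an envy-free allocation with makespan $T^*+O(\sqrt{T^*\cmax}+\cmax\log\log m)$.
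\end{abstract}

\section{Introduction}

Suppose that a manager has a year of work for a large staff. The work comes in indivisible tasks, and the workers differ in what they do well, but no task would take anybody more than an hour. The manager wants to assign the tasks and set the wages so that nobody would rather have a colleague's tasks and wage. How long must this requirement delay the project? Known bounds allow the year to be multiplied by a factor that grows with the size of the staff. We show that the delay is a fixed number of hours.

The mathematical study of fair division began with cake cutting \cite{steinhaus}, and the requirement above is {\it envy-freeness} \cite{foley}. With indivisible items it generally cannot be met without money. Halpern and Shah \cite{hs} asked how much money is needed when no item is worth more than a dollar to any agent, and Brustle et al.\ \cite{bdnsv} proved that for additive values a dollar per agent is enough. Narayan, Suzuki and Vetta \cite{nsv} studied the welfare of envy-free outcomes when the transfers count towards it. In scheduling, the objective is the {\it makespan}, the largest total cost assigned to a machine, and payments do nothing to improve it.

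Let $T^*$ be the minimum makespan when jobs may be divided, and let $\cmax$ be the largest finite cost of a job on a machine. Without a fairness constraint, the rounding theorem of Lenstra, Shmoys and Tardos \cite{lst} gives an indivisible allocation with makespan at most $T^*+\cmax$. Hartline et al.\ \cite{himsz} added envy-freeness and placed the best approximation factor for $m$ machines between $2-1/m$ and $(m+1)/2$. Cohen et al.\ \cite{cffko} improved these bounds to $\Omega(\log m/\log\log m)$ and $O(\log m)$. They also proved that divisible jobs have an envy-free allocation with makespan exactly $T^*$, and pointed out that the rounding of \cite{lst} does not immediately carry over, because it can violate the envy constraints. Fiat and Levavi \cite{fl} modified the instance of Cohen et al.\ and claimed a lower bound of $\Omega(\log m)$. Feldman et al.\ \cite{fgnp} report an unresolved error in that proof, and obtain a factor of $3/2$ for the weaker requirement of proportionality.

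We do not use the bound claimed in \cite{fl}, but our question comes from the cost matrix given there. In that matrix, as in the one it modifies, the makespan to be forced equals the largest finite entry. So the whole bound amounts to one job on the slowest machine. Can envy-freeness ever cost more than a few jobs?

Our main result is that it cannot when all costs are finite. We give a polynomial time envy-free mechanism with makespan at most $T^*+80\,\cmax$ (Theorem~\ref{thm:main}). This is an envy-free counterpart of the theorem of \cite{lst}. It follows that the worst-case price of envy-freeness is $1+\Theta(\delta)$ when every cost is at most $\delta$ times the optimal makespan (Corollary~\ref{cor:tight}). To our knowledge, no bound independent of $m$ was known for any fixed $\delta>0$. When infinite costs are allowed, we prove the existence of an envy-free allocation with makespan $T^*+O(\sqrt{T^*\cmax}+\cmax\log\log m)$. We also show that every instance has an envy-free allocation whose makespan is within a constant factor of the optimum once $O(\log\log m)$ jobs are disregarded on each machine (Theorem~\ref{thm:infinite}). Unlike in \cite{lst}, the maximum defining $\cmax$ cannot be restricted to the entries used by the allocation being rounded. The instances of Cohen et al.\ rule this out, since they have indivisible allocations of makespan $1$.

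\section{Preliminaries}

There are $n$ jobs and $m$ machines. Job $j$ has {\it cost} $c_{i,j}\in[0,\infty]$ on machine $i$, and every job has a finite cost on some machine. For a set $S$ of jobs let $c_i(S)=\sum_{j\in S}c_{i,j}$. We use the same notation for sums of other quantities indexed by jobs.

An {\it allocation} of a set of jobs is a partition $A=(A_1,\dots,A_m)$ of that set into possibly empty bundles. If no set is named, all jobs are allocated. The {\it load} of machine $i$ is $c_i(A_i)$, and the makespan is the largest load. We consider only allocations with finite loads, and write $\OPT$ for the minimum makespan. The divisible optimum $T^*\leq\OPT$ is the value of the linear program
\begin{equation}\label{eq:lp}
\min T\quad\text{subject to}\quad \sum_i x_{i,j}=1\ \ \forall j,\qquad \sum_j c_{i,j}x_{i,j}\leq T\ \ \forall i,\qquad x\geq0,
\end{equation}
in which pairs of infinite cost are omitted.

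A {\it mechanism} maps each cost matrix to an allocation $A$ and payments $p\in\mathbb R^m$. The outcome is {\it envy-free} if $p_i-c_i(A_i)\geq p_k-c_i(A_k)$ for all $i$ and $k$. We also call an allocation envy-free if such payments exist. An allocation is {\it locally efficient} if every permutation $\pi$ of the machines satisfies
\[
\sum_i c_i(A_i)\leq\sum_i c_{\pi(i)}(A_i).
\]
We use the following results of Hartline et al.\ and of Cohen et al.

\begin{theorem}[\cite{himsz}; see also \cite{aragones,hs}]\label{thm:le}
An allocation is envy-free if and only if it is locally efficient. In that case the payments can be computed in polynomial time.
\end{theorem}

\begin{theorem}[\cite{cffko}]\label{thm:cohen}
The following statements hold.
\begin{enumerate}
\item The machine-by-machine union of locally efficient allocations of disjoint sets of jobs is locally efficient.
\item A set of jobs with an allocation of makespan $\tau$ has a locally efficient allocation of makespan $O(\tau\log(2m))$.
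\item For every $M$ there is an instance with $\OPT=1$ in which every locally efficient allocation has makespan at least $M$.
\end{enumerate}
\end{theorem}

\section{Main Result: Additive Bound on Envy-Free Makespan for Finite Costs}

In this section all costs are finite and scaled so that $\cmax=1$. We construct a locally efficient allocation with makespan $T^*+O(1)$.

It is enough to allocate all but $O(m)$ jobs, since the rest can be added by a constant number of minimum cost matchings. We do so by decreasing a potential, which equals the total cost, minus a reward for each bundle, plus a penalty for each job left out. The reward does not depend on which machine holds the bundle, so permuting the bundles to lower their total cost also lowers the potential. We will choose the rewards to bound the loads, and the penalties to bound the number of jobs left out.

We first give each job a machine-independent weight. Call job $j$ {\it tiny} if $\min_i c_{i,j}\leq1/n$, and put each tiny job on a machine where it is cheapest. This allocation of the tiny jobs is locally efficient and has makespan at most $1$. We may assume that other jobs remain. Let $(x,T)$ be a basic optimal solution of \eqref{eq:lp} for these jobs, so that $0<T\leq T^*\leq n$. The program has one constraint for each job and one for each machine, so $x$ splits at most $m$ jobs. Set the split jobs aside, and let $B_i$ be the set of jobs that $x$ gives entirely to machine $i$.

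The dual program maximizes $\sum_j y_j$ subject to $y_j\leq\lambda_ic_{i,j}$, $\sum_i\lambda_i=1$ and $\lambda\geq0$. Its value is positive, so an optimal solution has $\lambda_{\min}=\min_i\lambda_i>0$. Define the {\it rate} $\mu_i=\lambda_{\min}/\lambda_i$ of machine $i$ and the {\it weight} $q_j=y_j/\lambda_{\min}$ of job $j$. Let $L=\max(T,8)$. Complementary slackness gives
\begin{equation}\label{eq:dual}
c_{i,j}\geq\mu_iq_j,\ \text{ with equality if }x_{i,j}>0,\qquad\text{and}\qquad q(B_i)\leq L/\mu_i.
\end{equation}
All rates are at most $1$. Some rate equals $1$, so all weights are at most $1$. Every machine has load $T>0$ under $x$. Hence every machine and every job belongs to a pair with $\mu_iq_j=c_{i,j}>1/n$, and all rates and weights exceed $1/n$.

Next we define the rewards. A machine that incurs cost $\mu Q$ for weight $Q$, and receives a logarithmic reward $L\ln Q$ as in the program of Eisenberg and Gale \cite{eg}, demands weight $L/\mu$. This is the right amount, but it is too sensitive to small additive changes in $\mu$ when $\mu$ is small. We therefore cut the demand curve into {\it levels} and control each level separately. Let $b_0=2$ and $b_h=4^{-h}$ for $h\geq1$. For $h\geq0$ and real $z$, let
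\[
C_h(z)=\begin{cases}
L\,16^h\,(17b_{h+1}-z)&\text{if }z\leq b_{h+1},\\
L/z&\text{if }b_{h+1}\leq z\leq1,\\
L\max(2-z,0)&\text{if }z\geq1.
\end{cases}
\]
Put $D_0=C_0$ and $D_h=C_h-C_{h-1}$ for $h\geq1$, and let
\[
\beta_h=\frac{16}{15L}\,16^{-h},\qquad \gamma_h=2^h\beta_h=\frac{16}{15L}\,8^{-h}.
\]

\begin{lemma}\label{lem:demand}
The functions $D_h$ are continuous and have the following properties.
\begin{enumerate}
\item $D_h$ vanishes on $[b_h,\infty)$ and has slope at most $-1/\beta_h$ on $(-\infty,b_h)$.
\item For $z\geq0$ we have $\sum_{h\leq H}zD_h(z)\leq L$, with equality if $b_{H+1}\leq z\leq1$.
\item $zD_h(z)$ is nondecreasing on $(-\infty,b_{h+1}]$.
\item $D_h(z)\leq5L\,4^h$ for $z\geq-3b_{h+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pieces of $C_h$ agree at their endpoints, and $C_h$ has slope at most $-L16^h$ to the left of $b_h$. For $h\geq1$, the function $C_{h-1}$ has slope $-L16^{h-1}$ to the left of $b_h$ and equals $C_h$ to the right of it. This gives (1).

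The sum in (2) is $zC_H(z)$. It increases on $[0,b_{H+1}]$, equals $L$ on $[b_{H+1},1]$, and is at most $L$ afterwards.

On $(-\infty,b_{h+1}]$ the function $D_h$ is affine with slope in $[-L16^h,0)$. By (1), its value there is at least $3b_{h+1}/\beta_h\geq b_{h+1}L16^h$. Hence $D_h(z)+zD_h'(z)\geq0$, which is (3). Finally, (4) follows from $D_h(z)\leq C_h(z)\leq C_h(-3b_{h+1})=5L4^h$.
\end{proof}

Let $f_h:[0,\infty)\to(-\infty,b_h]$ be the inverse of $D_h$ on $(-\infty,b_h]$. It is decreasing and $\beta_h$-Lipschitz.

Give each machine $i$ a {\it bin} $(i,h)$ for each level $0\leq h\leq h^*=\lfloor\log_4n\rfloor$. Since $b_{h^*+1}<\mu_i\leq1$, we have $\sum_{h\leq h^*}D_h(\mu_i)=L/\mu_i\geq q(B_i)$. We can therefore go through the jobs of $B_i$ and add each one to a set $B_{i,h}$ whose weight so far is less than $D_h(\mu_i)$. We call $(i,h)$ the {\it home} of the jobs in $B_{i,h}$. If $B_{i,h}$ is nonempty, then
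\begin{equation}\label{eq:home}
\mu_i<b_h\qquad\text{and}\qquad q(B_{i,h})\leq D_h(\mu_i)+1\leq D_h(\mu_i-\beta_h).
\end{equation}
For an integer $l\geq0$, a job $j$ has {\it type} $(h,l)$ if its home has level $h$ and $4^{-l-1}<q_j\leq4^{-l}$. Its penalty per unit of weight is
\[
\rho_j=\gamma_h\,(4-2\cdot2^{-l}).
\]
Thus lower levels have priority over higher ones, and within a level light jobs have priority over heavy ones.

A {\it state} puts each job of $B_1\cup\dots\cup B_m$ either in a {\it pool} $R$ or in a bin. The bin may belong to any machine, but its level may not exceed the level of the job's home. Let $A_i$ be the set of jobs in the bins of machine $i$, let $Q_{i,h}$ be the weight in bin $(i,h)$, and let $z_{i,h}=f_h(Q_{i,h})$. The {\it potential} of the state is
\[
\Phi=\sum_i c_i(A_i)-\sum_{i,h}\int_0^{Q_{i,h}}f_h(t)\,dt+\sum_{j\in R}\rho_jq_j.
\]
A state is {\it stable} if it satisfies the following conditions.
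\begin{enumerate}
\item[(S1)] The allocation $(A_1,\dots,A_m)$ is locally efficient.
\item[(S2)] Every job $j$ in a bin $(i,h)$ has $c_{i,j}\leq q_j(z_{i,h}+5\gamma_h)$.
\item[(S3)] If bin $(i,H)$ is nonempty and $h<H$, then $z_{i,h}\leq z_{i,H}+\beta_h$.
\item[(S4)] The pool contains at most $2m\cdot2^{-h-l}$ jobs of each type $(h,l)$.
\end{enumerate}
We obtain our main theorem by finding a stable state.

\begin{theorem}\label{thm:main}
Every instance with finite costs has an envy-free allocation with makespan at most $T^*+80\,\cmax$. For rational costs, the allocation and its payments can be computed in polynomial time.
\end{theorem}

The proof rests on two lemmas. The first bounds the loads.

\begin{lemma}\label{lem:load}
In a stable state, $c_i(A_i)\leq L+61$ for every machine $i$.
\end{lemma}

\begin{proof}
Assume that $A_i$ is nonempty, and let $H$ be the highest level at which machine $i$ has a nonempty bin. If bin $(i,h)$ is nonempty, then (S2) and $L\geq8$ give $z_{i,h}\geq-5\gamma_h\geq-3b_{h+1}$. By Lemma~\ref{lem:demand}(4), $Q_{i,h}\leq5L4^h$ for every $h$.

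Let $z=\max(z_{i,H},0)$. We claim that for all $h\leq H$,
\[
z_{i,h}Q_{i,h}\leq zD_h(z)+\beta_hQ_{i,h}.
\]
Since $Q_{i,h}=D_h(z_{i,h})$, this is immediate for $h=H$. Suppose that $h<H$, so that $z\leq b_H\leq b_{h+1}$. If $z_{i,h}\leq z$, the claim follows from Lemma~\ref{lem:demand}(3). If $z_{i,h}>z$, then $Q_{i,h}\leq D_h(z)$, while $z_{i,h}\leq z+\beta_h$ by (S3). The claim follows because $z\geq0$.

Summing (S2) over $A_i$, and then using the claim and Lemma~\ref{lem:demand}(2), we obtain
\begin{align*}
c_i(A_i)&\leq\sum_{h\leq H}zD_h(z)+\sum_{h\leq H}(\beta_h+5\gamma_h)\,5L4^h\\
&\leq L+\frac{16}{3}\sum_{h\geq0}\left(4^{-h}+5\cdot2^{-h}\right)<L+61.\qedhere
\end{align*}
\end{proof}

The second lemma shows that a crowded pool can be sent home at a profit. A job that returns home may displace a much heavier job and leave a large gap in the bin. The penalties are chosen so that the heavier job pays for this gap by staying in the pool.

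\begin{lemma}\label{lem:return}
If the pool contains more than $2m\cdot2^{-h-l}$ jobs of type $(h,l)$, then in polynomial time we can find a state whose potential is smaller by at least $\beta_h16^{-l}/4$.
\end{lemma}

\begin{proof}
Let $\theta=\gamma_h(4-3\cdot2^{-l})$, so that $\theta\geq\gamma_h\geq\beta_h$. Call a job {\it active} if its type is $(h,l')$ with $l'\geq l$. An active job $j$ satisfies
\begin{equation}\label{eq:active}
\rho_j-\theta\geq\gamma_h2^{-l}\qquad\text{and}\qquad q_j\leq4^{-l}.
\end{equation}
An inactive job $j$ that lies in a bin of level $h$ satisfies
\begin{equation}\label{eq:inactive}
\theta-\rho_j\geq\beta_hq_j/2.
\end{equation}
Indeed, if its type is $(h,l')$ with $l'<l$, then $\theta-\rho_j\geq\gamma_h2^{-l'}/2$ and $q_j\leq4^{-l'}$. Otherwise its home has level above $h$, and $\rho_j\leq4\gamma_{h+1}=\gamma_h/2$.

Let $Q_i^*=D_h(\mu_i-\theta)$. Repeat the following step as long as the pool contains an active job. Move that job to its home $(i,h)$. Then, while $Q_{i,h}>Q_i^*$, evict from this bin to the pool a job whose home is elsewhere. Such a job exists by \eqref{eq:home}, because $\theta\geq\beta_h$. A job at home is never evicted, so there are at most $n$ steps and no job is evicted twice.

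Only the pool and the bins of level $h$ change, and their combined weight is constant. Up to an additive constant, $\Phi$ therefore equals
\[
\sum_i\ \sum_{j\text{ in bin }(i,h)}(c_{i,j}-\mu_iq_j)\ +\ \sum_iF_i(Q_{i,h})\ +\ \sum_{j\in R}(\rho_j-\theta)q_j,
\]
where $F_i(Q)=(\mu_i-\theta)Q-\int_0^Qf_h(t)\,dt$. We bound the change in each of the three sums.

The first sum does not increase. By \eqref{eq:dual}, its terms are nonnegative, and the term of a job at home is zero.

For the second sum, consider a bin $(i,h)$ that receives a job. No other bin changes. The function $F_i$ is convex with a $\beta_h$-Lipschitz derivative. Since $\mu_i-\theta<b_h$, it attains its minimum at $Q_i^*$. If the bin evicts nothing, then its weight rises and stays at most $Q_i^*$, so its term does not increase. Otherwise let $e_i$ be the last job that it evicts. Its final weight lies in $(Q_i^*-q_{e_i},Q_i^*]$, so its term ends within $\beta_hq_{e_i}^2/2$ of the minimum of $F_i$. In particular, the term increases by at most $\beta_hq_{e_i}^2/2$.

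For the third sum, note that the final pool is the initial pool with its active jobs removed and the evicted inactive jobs added. Let $N$ be the initial number of pool jobs of type $(h,l)$. By \eqref{eq:active}, the removals decrease the sum by at least $N\gamma_h2^{-l}4^{-l-1}$. By \eqref{eq:inactive}, each added job $j$ decreases it by at least $\beta_hq_j^2/2$ more.

Thus every inactive $e_i$ pays for the increase at its own bin. Every active $e_i$ has weight at most $4^{-l}$. Altogether, $\Phi$ decreases by at least
\[
N\gamma_h2^{-l}4^{-l-1}-\frac{m\beta_h16^{-l}}{2}=\frac{\beta_h16^{-l}}{4}\left(N2^{h+l}-2m\right),
\]
and the last factor is a positive integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start from the state in which all bins are empty. While the state is not stable, apply one of the following repairs. Each of them decreases $\Phi$.

If (S1) fails, reassign the bundles by a minimum cost perfect matching, keeping every job at its current level. The first term of $\Phi$ decreases and the other two are unchanged.

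If (S2) fails for job $j$ in bin $(i,h)$, move $j$ to the pool. Its home has level at least $h$, so $\rho_j\leq4\gamma_h$. The change in $\Phi$ is at most $-c_{i,j}+q_j(z_{i,h}+\beta_h)+4\gamma_hq_j<0$.

If (S3) fails, move any job $j$ from bin $(i,H)$ down to bin $(i,h)$. Since $q_j\leq1$, the change in $\Phi$ is at most $q_j(z_{i,H}+\beta_H/2)-q_j(z_{i,h}-\beta_h/2)<0$.

If (S4) fails, apply Lemma~\ref{lem:return}.

We now count the repairs. The total weight is at most $n$, all $\rho_j$ are at most $1$, and $|f_h(Q)|\leq2+Q$. Hence $|\Phi|=O(n^2)$ in every state. Every type that occurs has $4^h\leq n$ and $4^l\leq n$, and $L\leq n+8$. So each repair of (S4) gains $\Omega(n^{-5})$, and there are $O(n^7)$ of them. A repair of (S2) or (S3) moves a job to the pool or to a lower level, and only a repair of (S4) can undo this. Thus at most $n(h^*+1)$ of these occur without an intervening repair of (S4). Two repairs of (S1) never occur in a row. We therefore reach a stable state after polynomially many repairs.

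The algorithm never evaluates $\Phi$. Each $z_{i,h}$ solves a linear or quadratic equation with rational coefficients of polynomial length, so all tests can be carried out exactly in polynomial time.

By (S4), the final pool contains at most $2m\sum_{h,l\geq0}2^{-h-l}=8m$ jobs. Divide these and the split jobs into nine groups of at most $m$ jobs. Assign the jobs of each group to distinct machines at minimum total cost. This allocation of the group is locally efficient and has makespan at most $1$. (Unions of matchings are used in this way in \cite{cffko,bdnsv}.)

Finally, take the union of $A$, the nine matchings and the allocation of the tiny jobs. It is locally efficient by Theorem~\ref{thm:cohen}(1). By Lemma~\ref{lem:load}, its makespan is at most $L+61+9+1\leq T^*+80$. Theorem~\ref{thm:le} supplies the payments.
\end{proof}

The error term is optimal up to its constant, even in comparison with $\OPT$, and for every job size.

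\begin{cor}\label{cor:tight}
Let $\delta>0$. Consider all instances, with any number of machines, whose costs are finite and satisfy $0<\cmax\leq\delta\cdot\OPT$. The supremum of the ratio between the minimum envy-free makespan and $\OPT$ lies between $1+\delta/2$ and $1+80\delta$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, fix $M\geq1$ and an integer $N\geq0$. Take the instance of Theorem~\ref{thm:cohen}(3), lower every entry above $M$ to $M$, and add $Nm$ jobs that cost $M$ on every machine. Then $\cmax\leq M$ and $\max(NM,1)\leq\OPT\leq NM+1$.

Suppose that a locally efficient allocation has makespan less than $(N+1)M$. It gives every machine exactly $N$ of the new jobs. Deleting them leaves a locally efficient allocation with makespan less than $M$. This allocation uses no lowered entry, so it remains locally efficient when the entries are restored, contradicting Theorem~\ref{thm:cohen}(3). The ratio is therefore at least $(N+1)M/(NM+1)$.

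If $\delta\leq2$, take $N=\lceil1/\delta\rceil\leq2/\delta$ and let $M\to\infty$. If $\delta>2$, take $N=0$ and $M=\delta$.
\end{proof}

\section{Further Result: Bounds on Envy-Free Makespan with Infinite Costs}

When costs may be infinite, a small pool can no longer be spread over arbitrary machines. We use a different method, which gives somewhat weaker bounds. We make no claim about its running time.

\begin{theorem}\label{thm:infinite}
For every instance with $m\geq4$ machines, with infinite costs allowed, the following hold.
\begin{enumerate}
\item There is an envy-free allocation in which every machine has load $O(\OPT)$ after $O(\log\log m)$ of its jobs are disregarded.
\item There is an envy-free allocation with makespan $T^*+O(\sqrt{T^*\cmax}+\cmax\log\log m)$.
\end{enumerate}
\end{theorem}

We run an ascending auction in the manner of the Hungarian method \cite{kuhn,dgs}, on items that are assembled from unassigned jobs as the auction proceeds. Fix an integer $K\geq1$ and a number $\eta>0$. A {\it market} consists of prices $u_i\geq0$ on the machines, disjoint nonempty sets of jobs called {\it parcels}, a finite value $v_S$ for each parcel $S$, and an assignment of the parcels to machines. Write $P(S)=\min_k(u_k+c_k(S))$. The market is {\it balanced} if it satisfies two conditions.
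\begin{enumerate}
\item[(M1)] Every parcel $S$ on machine $i$ has $u_i+c_i(S)=P(S)\leq v_S$.
\item[(M2)] Every machine $i$ holds at most $K$ parcels, and exactly $K$ if $u_i>0$.
\end{enumerate}
We start with no parcels and zero prices. An {\it offer} is a nonempty set $S$ of unassigned jobs together with a finite value $v_S\geq P(S)+\eta$.

\begin{lemma}\label{lem:market}
The allocation given by a balanced market is locally efficient. After an offer is added as a parcel, balance can be restored without lowering any price, by moving parcels and making the jobs of at most one parcel unassigned. Any sequence of offers along which the prices and values stay bounded is finite.
\end{lemma}

\begin{proof}
Let machine $i$ hold $s_i$ parcels with union $A_i$. For every permutation $\pi$, conditions (M1) and (M2) give
\[
\sum_i\left(c_{\pi(i)}(A_i)-c_i(A_i)\right)\geq\sum_is_i(u_i-u_{\pi(i)})\geq K\sum_iu_i-K\sum_iu_{\pi(i)}=0.
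\]

Put an offered parcel $S$ on a machine $i$ that attains $P(S)$. We are done unless $i$ now holds $K+1$ parcels. Draw an arc from $k$ to $k'$ if $k'$ attains $P(S')$ for some parcel $S'$ on $k$, and let $Z$ be the set of machines reachable from $i$. If a machine of $Z$ holds fewer than $K$ parcels, shift parcels along a simple path from $i$ to that machine. Failing that, if a machine of $Z$ holds a parcel $S'$ with $P(S')=v_{S'}$, discard $S'$ and shift in the same way. Either action restores balance. If neither applies, raise all prices in $Z$ equally until an arc leaves $Z$ or a parcel held in $Z$ reaches its value, and repeat. The set $Z$ only grows, so this ends.

Let $\Psi=(K+1)\sum_iu_i+\sum_S(v_S-P(S))$. An offer increases $\Psi$ by at least $\eta$. Shifting and discarding do not change it. Raising prices does not decrease it, because $Z$ then holds $K|Z|+1\leq(K+1)|Z|$ parcels. If prices and values are bounded, then so is $\Psi$, and the number of offers is finite.
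\end{proof}

We apply the auction with two rules for making offers. In both proofs, unprimed quantities refer to the moment of an offer and primed quantities to a later balanced market.

\begin{lemma}\label{lem:halve}
Let $B$ be an allocation of a set of jobs with makespan at most $\tau$, where $\tau>0$. Some subset of these jobs has a locally efficient allocation with the following properties.
\begin{enumerate}
\item Every machine has load at most $220\tau$ after at most $55$ of its jobs are disregarded.
\item For every $i$, the unallocated jobs of $B_i$ have total cost at most $\tau/2$ on machine $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $\tau=1$. Let $K=55$, $\eta=1$ and $\lambda_i=3^{u_i}$. Whenever (2) fails for some $i$, we prepare an offer as follows. Start with the set $S$ of unassigned jobs of $B_i$ and with $v=u_i+2$. Since $1/2<c_i(S)\leq1$,
\begin{equation}\label{eq:offer}
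P(S)\leq v-1\qquad\text{and}\qquad3^v\leq18\lambda_ic_i(S).
\end{equation}

Repeat the following while some machine $k$ has $c_k(S)>4$ and $u_k+c_k(S)\leq v$. If one job accounts for at least a third of $c_i(S)$, replace $S$ by that job and leave the loop. Otherwise split $S$ greedily into two parts that each account for at least a third of $c_i(S)$. Keep the part that is cheaper on $k$, and decrease $v$ by $1$. This lowers $c_k(S)$ by more than $2$, so it preserves \eqref{eq:offer}. The loop ends because $S$ shrinks. At that point \eqref{eq:offer} holds with $54$ in place of $18$, and we offer $S$ with value $v$.

Suppose that $S$ is later held by machine $k$. Then $u_k+c_k(S)\leq u_k'+c_k(S)\leq v$, so either $S$ is a single job or $c_k(S)\leq4$. Hence (1) always holds. Moreover, $\lambda_k'\leq3^v\leq54\lambda_i'c_i(S)$. We sum this over all parcels in the market. Since the parcels taken from $B_i$ are disjoint and $c_i(B_i)\leq1$,
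\[
55\sum_{k:\,u_k'>0}\lambda_k'\leq54\sum_i\lambda_i'\leq54m+54\sum_{k:\,u_k'>0}\lambda_k'.
\]
The prices are therefore bounded, and so are the values. By Lemma~\ref{lem:market} the offers stop, and then (2) holds.
\end{proof}

\begin{lemma}\label{lem:bulk}
Suppose that $\cmax=1$. Some subset of the jobs has a locally efficient allocation with makespan at most $T^*+12\sqrt{T^*}+11$, while the remaining jobs have an allocation with makespan at most $\sqrt{T^*}+5$.
\end{lemma}

\begin{proof}
Let $K=\lfloor\sqrt{T^*}\rfloor+1$, $\theta=K+4$ and $\eta=1/(\theta+2)$. Put $\lambda_i=e^{u_i/\theta}$ and $y_j=\min_i\lambda_ic_{i,j}$, and let each unassigned job point to one machine that attains this minimum. Whenever the jobs pointing to some machine $i$ have total cost at least $\theta$ on $i$, choose a subset $S$ of them with $w=c_i(S)\in[\theta,\theta+1]$. Offer $S$ with value $u_i+w+\eta$.

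Suppose that $S$ is later held by machine $k$, and let $d=u_k'-u_i$. Since $\lambda_k'c_k(S)\geq y(S)=\lambda_iw$, we have $c_k(S)\geq we^{-d/\theta}$. By (M1), $d+c_k(S)\leq w+\eta$. Hence $g(d)\leq\eta$, where $g(t)=t+w(e^{-t/\theta}-1)$. The function $g$ is convex and $g(0)=0$. The inequalities $e^t\geq1+t+t^2/2$ and $1-e^{-t}\leq2t/(2+t)$, valid for $t\geq0$, give
\[
g(-4)\geq\frac8\theta>\eta\qquad\text{and}\qquad g(4)\geq\frac4{\theta+2}>\eta.
\]
It follows that $|d|<4$. Consequently $c_k(S)\leq\theta+6=K+10$, and
\[
y'(S)\geq y(S)\geq\theta\lambda_i\geq\theta e^{-4/\theta}\lambda_k'\geq K\lambda_k'.
\]
Summing over the parcels and using weak duality for \eqref{eq:lp}, we get
\[
K^2\sum_{k:\,u_k'>0}\lambda_k'\leq\sum_jy_j'\leq T^*\sum_k\lambda_k'\leq T^*m+T^*\sum_{k:\,u_k'>0}\lambda_k'.
\]
Since $K^2>T^*$, the prices and values are bounded, and the offers stop. Every load is then at most $K(K+10)\leq T^*+12\sqrt{T^*}+11$. Sending each remaining job to the machine it points to gives a makespan of less than $\theta\leq\sqrt{T^*}+5$.
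\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
An allocation of makespan zero is locally efficient, so we may assume that $\OPT>0$. Apply Lemma~\ref{lem:halve} to an optimal allocation, then to what remains of it, and so on for $r=\lceil\log_2\log_2m\rceil$ rounds, halving $\tau$ each time. These rounds give each machine a load of at most $440\cdot\OPT$, apart from at most $55r$ jobs. The jobs still unallocated have an allocation with makespan at most $\OPT/\log_2m$. By Theorem~\ref{thm:cohen}(2), they have a locally efficient allocation with makespan $O(\OPT)$. The union of all these allocations is locally efficient, and hence envy-free. This proves (1).

For (2), scale so that $\cmax=1$. Apply Lemma~\ref{lem:bulk}, and then apply (1) to the remaining jobs. All loads are finite, so each disregarded job costs at most $1$. The union of the two allocations is envy-free and has makespan $T^*+O(\sqrt{T^*}+\log\log m)$.
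\end{proof}

We do not know whether the bound $T^*+O(\cmax)$ continues to hold when infinite costs are allowed.

\end{document}
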